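\documentclass[11pt]{amsart}

\usepackage{amsmath,amssymb,cite}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}
\newtheorem*{problem}{Problem $\mathbf{(H_\tau^n)}$}
\numberwithin{equation}{section}
\newcommand{\eps}{\varepsilon}

\title[Delayed Herglotz problems by a single variation]{Higher-order
Herglotz problems with time delay:\\ a proof by a single variation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We give a short, elementary proof of the theorem of Santos, Martins and
Torres on the Euler--Lagrange equations and transversality conditions for
higher-order Herglotz problems with time delay. One explicit variation yields
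all the conditions at once, for piecewise smooth trajectories and a $C^1$
Lagrangian. We also show that the accompanying DuBois--Reymond and Noether
statements are false as published, and we supply the missing delay terms.
\end{abstract}

\maketitle


\section{Introduction}

In the variational principle of Herglotz \cite{Herglotz}, the action is the
final value of the solution of a differential equation:
\begin{equation*}
\begin{gathered}
z(b)\longrightarrow \textrm{extr},\\
\dot z(t)=L(t,x(t),\dot x(t),z(t)),\quad t\in[a,b],\\
x(a)=\alpha,\quad z(a)=\gamma.
\end{gathered}
\end{equation*}
The dependence of $L$ on $z$ lets the principle describe dissipation. Without
it, $z(b)$ is an ordinary integral functional. For the corresponding Noether
theory see \cite{GG}, and for nonsmooth minimizers see \cite{CCJWY}.

Variational problems with a delayed argument go back to \`El'sgol'c
\cite{Elsgolc}. Santos, Martins and Torres extended the Herglotz principle to
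higher derivatives in \cite{SMT14} and to a delayed argument in \cite{SMT15}.
In \cite{SMT16} they combined the two extensions as follows.

\begin{problem}
\textit{Fix $0\le\tau<b-a$, $\gamma\in\mathbb R$ and
$\mu\in PC^n([a-\tau,a];\mathbb R^m)$. Extremize $z(b)$ over
$x\in PC^n([a-\tau,b];\mathbb R^m)$ and $z\in PC^1([a,b];\mathbb R)$ with}
\begin{equation}
\label{constraints}
\begin{gathered}
\dot z(t)=L[x;z]^n_\tau(t)\ \text{ on }[a,b],\qquad z(a)=\gamma,\\
x^{(k)}=\mu^{(k)}\ \text{ on }[a-\tau,a],\qquad k=0,\dots,n-1.
\end{gathered}
\end{equation}
\textit{Here $L\in C^1([a,b]\times\mathbb R^{2m(n+1)+1};\mathbb R)$,
$x_\tau^{(k)}(t):=x^{(k)}(t-\tau)$ and}
\[
[x;z]^n_\tau(t):=\bigl(t,x(t),\dots,x^{(n)}(t),
x_\tau(t),\dots,x_\tau^{(n)}(t),z(t)\bigr).
\]
\end{problem}

For $\tau=0$ the delayed arguments are redundant, and $L$ is written without
them, as in \cite[Corollary~3.6]{SMT16}. That paper has a further hypothesis,
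labelled (ii): along every admissible pair, the partial derivatives of $L$
with respect to $x^{(k)}$, $x_\tau^{(k)}$ and $z$ are differentiable in $t$.
We shall not need it.

The main theorem of \cite{SMT16}, Theorem~3.4 there, gives the
Euler--Lagrange equations and transversality conditions for
$\mathbf{(H_\tau^n)}$. Its proof cuts $[a,b]$ into pieces of length $\tau$
and, following Guinn \cite{Guinn}, assembles them into a first-order control
problem without delay. It then applies Pontryagin's maximum principle,
eliminates the multipliers and undoes the reduction. The direct proofs known
to us cover special cases only. The one in \cite{SMT14} has $\tau=0$ and
$x\in C^{2n}$. It uses a higher-order fundamental lemma for the equation, and
a second argument, with higher-order integration by parts, for transversality.
The one in \cite{SMT15} has $n=1$, $x\in C^2$ and $x(b)$ fixed, and applies the
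fundamental lemma separately on $[a,b-\tau]$ and $[b-\tau,b]$. Both rely on the
differentiable dependence of $z$ on a parameter.

Our aim is to prove the full theorem without any of these tools. We define the
multipliers in advance, as integrals from $t$ to $b$, so that the adjoint
equations and the terminal conditions hold by construction. One identity
remains to be proved. For a suitable variation, the first-order change of
$z(b)$ is the integral of the squared error in that identity, so the error
vanishes.

The ingredients are classical, and our contribution is their arrangement. The
integrating factor and the shift of the delayed terms are used as in
\cite{SMT14,SMT15}, and the multipliers are those of \cite{SMT16}. Choosing a
variation that produces a square is the device in the textbook proof of the
lemma of du Bois-Reymond \cite[Chapter~1]{GF}. A lemma of that type is applied
to first-order Herglotz problems without delay in \cite{CCJWY}.

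The paper \cite{SMT16} also states a DuBois--Reymond condition and a Noether
theorem (Theorems~3.8 and~3.11 there). These cannot be proved as stated, since
they fail along a global minimizer (Example~\ref{ex:counter}). We prove
corrected versions, assuming one more piecewise derivative of the trajectory.
Difficulties of this kind were pointed out, for classical first-order delayed
problems, in \cite[Remark~2]{SMT15} and by Dorodnitsyn, Kozlov and Meleshko
\cite[Remark~6.1]{DKM}.

Section~\ref{sec:prelim} fixes conventions and recalls two textbook facts. In
Section~\ref{sec:main} we prove the main theorem (Lemma~\ref{lem:var} and
Theorem~\ref{thm:EL}), and afterwards the two corrected statements
(Theorems~\ref{thm:DBR} and~\ref{thm:Noether}), which the main proof does not
use. Section~\ref{sec:conc} concludes.


\section{Preliminaries}
\label{sec:prelim}

A function is piecewise continuous if it is continuous apart from finitely many
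jumps. It belongs to $PC^n$ if it is an $n$-fold primitive of a piecewise
continuous function. Equalities between piecewise continuous functions are
meant outside a finite set; they then hold everywhere for one-sided limits.
Values at the ends of an interval are one-sided limits.

Alternating sums of derivatives are evaluated from the inside out, which is
also how they arise in \cite{SMT16}:
\begin{equation}
\label{nested}
\sum_{l=0}^{r}(-1)^l\frac{d^lf_l}{dt^l}
=f_0-\frac{d}{dt}\Bigl(f_1-\frac{d}{dt}\Bigl(f_2-\dots
-\frac{d}{dt}f_r\Bigr)\Bigr).
\end{equation}
The existence of the derivatives on the right is part of what we prove. When
the individual derivatives on the left exist, the two readings agree by
linearity (see also Remark~\ref{rem:reg}).

We use the following facts about scalar differential equations.

\begin{theorem}[Existence and continuation {\cite[Chapter~II]{Hartman}}]
\label{thm:ODE}
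Let $f$ and $\partial f/\partial y$ be continuous on $[a,b]\times\mathbb R$.
Then $\dot y=f(t,y)$, $y(a)=\gamma$, has a unique maximal solution, which is
either defined on all of $[a,b]$ or unbounded.
\end{theorem}

Applied on consecutive subintervals, this also covers right-hand sides that
jump at finitely many fixed times.

\begin{theorem}[Gronwall's inequality {\cite[Chapter~III]{Hartman}}]
\label{thm:Gronwall}
Let $c,K\ge0$. If $u\ge0$ is continuous and
$u(t)\le c+K\int_a^tu(\theta)\,d\theta$ on $[a,t_1]$, then
$u(t)\le ce^{K(t-a)}$ on $[a,t_1]$.
\end{theorem}


\section{Main results}
\label{sec:main}

The terminology is that of \cite{SMT16}.

\begin{definition}[Admissible pair and extremizer]
A pair $(x,z)\in PC^n\times PC^1$ is admissible if it satisfies
\eqref{constraints}. It is an extremizer if, in addition,
$\tilde z(b)-z(b)$ does not change sign as $(\tilde x,\tilde z)$ ranges over
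the admissible pairs in some uniform neighbourhood of $(x,z)$.
\end{definition}

\begin{definition}[Variation]
A variation is a function $\eta\in PC^n([a-\tau,b];\mathbb R^m)$ such that
$\eta,\dot\eta,\dots,\eta^{(n-1)}$ vanish on $[a-\tau,a]$.
\end{definition}

Given an admissible pair, we put, for $t\in[a,b]$ and $k=0,\dots,n$,
\begin{equation}
\label{notation}
\begin{gathered}
\psi_z(t)=\exp\int_t^b\frac{\partial L}{\partial z}[x;z]^n_\tau(\theta)\,d\theta,\\
A_k(t)=\psi_z(t)\frac{\partial L}{\partial x^{(k)}}[x;z]^n_\tau(t),\qquad
B_k(t)=\psi_z(t)\frac{\partial L}{\partial x_\tau^{(k)}}[x;z]^n_\tau(t).
\end{gathered}
\end{equation}
We extend $B_k$ by zero for $t>b$ and write
\[
F_k(t)=A_k(t)+B_k(t+\tau),\qquad t\in[a,b].
\]
These functions are piecewise continuous.


\subsection{The first variation}

\begin{lemma}[First variation of $z(b)$]
\label{lem:var}
Let $(x,z)$ be admissible and let $\eta$ be a variation. For small $|\eps|$
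there is an admissible pair $(x+\eps\eta,z_\eps)$ with $z_\eps-z=O(\eps)$
uniformly, and
\begin{equation}
\label{firstvar}
z_\eps(b)-z(b)=\eps\int_a^b\sum_{k=0}^nF_k\cdot\eta^{(k)}\,dt+o(\eps).
\end{equation}
\end{lemma}

\begin{proof}
For $|\eps|\le1$, let $z_\eps$ be the maximal solution of
$\dot z_\eps=L[x+\eps\eta;z_\eps]^n_\tau$, $z_\eps(a)=\gamma$, and put
$w=z_\eps-z$. As long as $|w|\le1$, the arguments of $L$ stay in a fixed
compact convex set, so $|\dot w|\le K(|\eps|+|w|)$ with $K$ independent of
$\eps$. Gronwall's inequality for $|\eps|+|w|$ gives
$|w|\le|\eps|e^{K(b-a)}$. For small $|\eps|$, therefore, $|w|$ never reaches
$1$. Hence $z_\eps$ exists on $[a,b]$ and $w=O(\eps)$.

The derivative of $L$ is uniformly continuous on that compact set, so
\[
\dot w=\frac{\partial L}{\partial z}\,w
+\eps\sum_{k=0}^n\Bigl(\frac{\partial L}{\partial x^{(k)}}\cdot\eta^{(k)}(t)
+\frac{\partial L}{\partial x_\tau^{(k)}}\cdot\eta^{(k)}(t-\tau)\Bigr)+o(\eps)
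\]
uniformly in $t$, with the partial derivatives taken at $[x;z]^n_\tau(t)$.
Since $\dot\psi_z=-\psi_z\,\partial L/\partial z$, this reads
\[
\frac{d}{dt}(\psi_zw)=\eps\sum_{k=0}^n
\bigl(A_k(t)\cdot\eta^{(k)}(t)+B_k(t)\cdot\eta^{(k)}(t-\tau)\bigr)+o(\eps).
\]
Integrate over $[a,b]$, using $w(a)=0$ and $\psi_z(b)=1$, and replace $t$ by
$t+\tau$ in the terms containing $B_k$. As $\eta$ vanishes before $a$ and $B_k$
vanishes after $b$, the result is \eqref{firstvar}.
\end{proof}


\subsection{Euler--Lagrange equations and transversality conditions}

The next statement is \cite[Theorem~3.4]{SMT16}, without hypothesis (ii).

\begin{theorem}[Euler--Lagrange and transversality conditions]
\label{thm:EL}
In the notation \eqref{notation}, every extremizer $(x,z)$ of
$\mathbf{(H_\tau^n)}$ satisfies
\begin{align}
\sum_{l=0}^n(-1)^l\frac{d^l}{dt^l}\bigl(A_l(t)+B_l(t+\tau)\bigr)&=0,
&& t\in[a,b-\tau],\label{EL1}\\
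\sum_{l=0}^n(-1)^l\frac{d^l}{dt^l}A_l(t)&=0,
&& t\in[b-\tau,b],\label{EL2}\\
\sum_{l=0}^{n-k}(-1)^l\frac{d^l}{dt^l}A_{l+k}(t)\bigg|_{t=b}&=0,
&& k=1,\dots,n.\label{TC}
\end{align}
\end{theorem}

\begin{proof}
Define $PC^1$ functions on $[a,b]$ by
\begin{equation}
\label{phidef}
\phi_0=0,\qquad
\phi_{k+1}(t)=\int_t^b(\phi_k+F_k)\,d\theta,\quad k=0,\dots,n-1.
\end{equation}
Let $\eta$ be the variation with $\eta^{(n)}=\phi_n+F_n$ on $[a,b]$, obtained
by integrating $n$ times from $a$ and extending by zero to the left. Since
$F_k=-\phi_k-\dot\phi_{k+1}$ for $k<n$, the product rule gives
\[
\sum_{k=0}^nF_k\cdot\eta^{(k)}
=(\phi_n+F_n)\cdot\eta^{(n)}-\frac{d}{dt}\sum_{k=1}^n\phi_k\cdot\eta^{(k-1)}.
\]
The last sum is $PC^1$ and vanishes at both ends, because $\eta^{(k-1)}(a)=0$
and $\phi_k(b)=0$. By Lemma~\ref{lem:var},
\[
z_\eps(b)-z(b)=\eps\int_a^b|\phi_n+F_n|^2\,dt+o(\eps).
\]
The left-hand side does not change sign near $\eps=0$. Hence the integral is
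zero, that is, $\phi_n=-F_n$. Descending from $k=n$ by means of
$\phi_k=-F_k-\dot\phi_{k+1}$, we obtain
\begin{equation}
\label{phi}
\phi_k=-\sum_{l=0}^{n-k}(-1)^l\frac{d^l}{dt^l}F_{l+k},\qquad k=0,\dots,n,
\end{equation}
where each function differentiated in the sense of \eqref{nested} is one of the
$PC^1$ functions $-\phi_j$. Since $B_l(t+\tau)=0$ for $t>b-\tau$, the identity
$\phi_0=0$ is \eqref{EL1}--\eqref{EL2}, and $\phi_k(b)=0$ is \eqref{TC}.
\end{proof}

\begin{remark}
\label{rem:reg}
Under hypothesis (ii), the functions $A_k$ and $B_k$ are continuous on $[a,b]$.
The $\phi_k$ are then $C^1$ on each of $[a,b-\tau]$ and $[b-\tau,b]$, and
\eqref{EL1}--\eqref{EL2} hold with no exceptional points.

The reading \eqref{nested} is necessary even under (ii). Take $m=1$, $n=3$ and
$L=g(t)x^{(3)}+\dot g(t)\ddot x$, where $g\in C^2$, $g(b)=0$ and $\ddot g$ is
nowhere differentiable. All admissible pairs have the same $z(b)$ and so are
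extremizers, but $A_3=g$ has no third derivative.
\end{remark}

The proof also gives conditions at the corners.

\begin{corollary}[Corner conditions]
Along an extremizer, the right-hand sides of \eqref{phi} have no jumps, either
at the discontinuities of $x^{(n)}$ or at $t=b-\tau$.
\end{corollary}

\begin{proof}
The functions \eqref{phidef} are continuous.
\end{proof}

For first-order problems all the conditions fit in one equation.

\begin{corollary}[cf. \cite{SMT15}]
If $n=1$, every extremizer satisfies $F_1(t)+\int_t^bF_0\,d\theta=0$ on $[a,b]$.
\end{corollary}

\begin{proof}
This is the identity $\phi_1=-F_1$.
\end{proof}


\subsection{The DuBois--Reymond condition and Noether's theorem}

An \emph{extremal} is an admissible pair satisfying \eqref{EL1}--\eqref{TC}.
Along an extremal we define $\phi_k$ by \eqref{phi}, omit the argument
$[x;z]^n_\tau$ of $L$ and of its derivatives, and set
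\[
H=\sum_{k=1}^n\phi_k\cdot x^{(k)}+\psi_zL.
\]
Theorem~3.8 of \cite{SMT16} asserts that
$\dot H=\psi_z\,\partial L/\partial t$. When $L$ does not depend on $t$, the
problem is invariant under $(t,x,z)\mapsto(t+s,x,z)$ in the sense of
\cite[Definition~3.10]{SMT16}, and Theorem~3.11 there asserts that $H$ is
constant. Both assertions are false.

\begin{example}
\label{ex:counter}
Let $[a,b]=[0,2]$, $\tau=1$, $\gamma=0$, $m=1$, $n=2$, $L=x_\tau^2$ and
$\mu(t)=t^2$. Hypothesis (ii) holds, since admissible trajectories are $C^1$.
We have $z(2)=\int_{-1}^1x^2\,dt$, so extending $\mu$ by zero gives a global
minimizer. Along it $\psi_z=1$, and $F_k=\phi_k=0$ on $[0,2]$. Thus
$H(t)=(t-1)^4$ on $[0,1]$, although $\partial L/\partial t=0$.
\end{example}

One gap in the arguments of \cite{SMT16} is that the reduced problem yields
identities for sums over all the subintervals of length $\tau$, and these do
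not pass to the individual terms. The correct formulas follow from the
relations $\phi_0=0$, $\dot\phi_{k+1}=-\phi_k-F_k$ and $\phi_n=-F_n$, which
hold along every extremal. For any $v_0,\dots,v_n\in\mathbb R^m$ they give
\begin{equation}
\label{telescope}
\sum_{k=1}^n\bigl(\dot\phi_k\cdot v_{k-1}+\phi_k\cdot v_k\bigr)
=-\sum_{k=0}^n\bigl(A_k(t)+B_k(t+\tau)\bigr)\cdot v_k.
\end{equation}

\begin{theorem}[DuBois--Reymond condition with delay term]
\label{thm:DBR}
Let $(x,z)$ be an extremal, with $x$ of class $C^{n+1}$ on each closed interval
of a finite partition of $[a-\tau,b]$. Put
$R(t)=\sum_{k=0}^nB_k(t)\cdot x^{(k+1)}(t-\tau)$. Then, outside a finite set,
\[
\dot H=\psi_z\frac{\partial L}{\partial t}+R(t)-R(t+\tau).
\]
\end{theorem}

\begin{proof}
From $\dot z=L$ and $\dot\psi_z=-\psi_z\,\partial L/\partial z$ we get
\[
\frac{d}{dt}(\psi_zL)=\psi_z\frac{\partial L}{\partial t}
+\sum_{k=0}^nA_k\cdot x^{(k+1)}+R(t).
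\]
Add \eqref{telescope} with $v_k=x^{(k+1)}$.
\end{proof}

\begin{definition}[Invariance]
\label{def:inv}
Let $\mathcal T^s(t)$, $\mathcal X_0^s(t)$, $\mathcal Z^s(t)$ be the images of
$t$, $x(t)$, $z(t)$ under a family of transformations equal to the identity at
$s=0$. Put $\mathcal X_k^s=\dot{\mathcal X}_{k-1}^s/\dot{\mathcal T}^s$ for
$k=1,\dots,n$. The problem is invariant if, along admissible pairs,
\begin{equation}
\label{inv}
\dot{\mathcal Z}^s=\dot{\mathcal T}^s\,
L\bigl(\mathcal T^s,\mathcal X_0^s,\dots,\mathcal X_n^s,
\mathcal X_0^s(t-\tau),\dots,\mathcal X_n^s(t-\tau),\mathcal Z^s\bigr).
\end{equation}
The generators $T$, $X_k$, $Z$ are the derivatives of $\mathcal T^s$,
$\mathcal X_k^s$, $\mathcal Z^s$ with respect to $s$ at $s=0$.
\end{definition}

This is the second of the two conditions in \cite[Definition~3.10]{SMT16}; the
first is not needed. As in that paper, we interchange derivatives in $s$ and
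$t$. To justify this, we assume that along the extremal considered, on each
closed interval of a finite partition, $\mathcal T^s$, $\mathcal Z^s$ and
$\mathcal X_0^s,\dots,\mathcal X_{n-1}^s$ are $C^1$ in $(s,t)$ with continuous
mixed second derivatives.

\begin{theorem}[Noether's theorem with delay terms]
\label{thm:Noether}
Suppose that $\mathbf{(H_\tau^n)}$ is invariant, and let $(x,z)$ be as in
Theorem~\ref{thm:DBR}. Put
\[
C=\sum_{k=1}^n\phi_k\cdot X_{k-1}+\psi_zZ-HT,\qquad
S(t)=\sum_{k=0}^nB_k(t)\cdot X_k(t-\tau).
\]
Then, outside a finite set,
\begin{equation}
\label{balance}
\dot C=S(t)-S(t+\tau)-T(t)\bigl(R(t)-R(t+\tau)\bigr).
\end{equation}
In particular, if $T$ is constant, then
$C(t)+\int_t^{t+\tau}(S-TR)\,d\theta$ is constant on every interval on which
$C$ is continuous. If $T=0$, the same conclusions hold along every extremal,
with the terms in $R$ omitted.
\end{theorem}

\begin{proof}
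Differentiating \eqref{inv} at $s=0$ and multiplying by $\psi_z$, we find
\[
\frac{d}{dt}(\psi_zZ)=\psi_zL\dot T+\psi_z\frac{\partial L}{\partial t}T
+\sum_{k=0}^nA_k\cdot X_k+S(t).
\]
Likewise, $\dot{\mathcal X}_{k-1}^s=\mathcal X_k^s\dot{\mathcal T}^s$ gives
$\dot X_{k-1}=X_k+x^{(k)}\dot T$. So \eqref{telescope} with $v_k=X_k$ becomes
\[
\frac{d}{dt}\sum_{k=1}^n\phi_k\cdot X_{k-1}
=\dot T\sum_{k=1}^n\phi_k\cdot x^{(k)}-\sum_{k=0}^nA_k\cdot X_k-S(t+\tau).
\]
The sum of the two equalities is
\[
\frac{d}{dt}(C+HT)=H\dot T+\psi_z\frac{\partial L}{\partial t}T+S(t)-S(t+\tau).
\]
For $T=0$ this is already \eqref{balance}. In general, subtract
$\frac{d}{dt}(HT)$ and use Theorem~\ref{thm:DBR}. When $T$ is constant, the
right-hand side of \eqref{balance} is the derivative of
$-\int_t^{t+\tau}(S-TR)\,d\theta$.
\end{proof}

\begin{remark}
The quantity $C$ is the one claimed to be constant in
\cite[Theorem~3.11]{SMT16}. If $R=S=0$, as happens without delay, we recover
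$\dot H=\psi_z\,\partial L/\partial t$ and $\dot C=0$. For $n=1$, the condition
$R=0$ is the additional hypothesis of \cite[Theorem~3.5]{SMT15}. A
differential--difference relation similar to \eqref{balance}, for classical
first-order Lagrangians and a different notion of extremal, is
\cite[Theorem~8.2]{DKM}. Integral terms in conserved quantities are familiar
from nonlocal mechanics \cite{HL}.
\end{remark}


\section{Conclusion}
\label{sec:conc}

Once the multipliers are defined by integration from the free endpoint, the
two Euler--Lagrange equations and the $n$ transversality conditions of
$\mathbf{(H_\tau^n)}$ follow from the single identity $\phi_n=-F_n$, and one
variation proves that identity. The delay enters only through a translation of
the variable of integration. The same proof therefore applies to several
constant delays, commensurable or not, with one shifted term in $F_k$ for each.
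The Noether currents of \cite{SMT17} are derived by the same passage from a sum
to its terms as in \cite{SMT16}, and it would be useful to re-examine them in
the light of \eqref{balance}.


\end{document}
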